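# Order-optimal sequential sampling of locally nondeterministic Gaussian fields with unknown, variable and anisotropic smoothness

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider a real Gaussian field with unknown mean and covariance on a convex body of $\mathbb R^d$. One path is observed, without noise, at points chosen sequentially. We assume that the field is Hölder smooth in quadratic mean and strongly locally nondeterministic with respect to the same unknown quasi-metric, whose growth along segments lies between two positive powers. The smoothness may thus change with position, direction and scale. We construct a deterministic procedure, with no tuning parameter, whose mean-square error after $N$ observations is, for large $N$, at most a constant times that of the $N$-term Karhunen–Loève expansion of the true law. No logarithmic factor is lost. The procedure also estimates this optimal error, up to a random factor with bounded moments. Finally, we show that designs fixed in advance can lose an arbitrarily large power of $N$ on such classes of fields.

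## 1 Introduction

Let $X=\{X(t),\ t\in T\}$ be a real Gaussian field on a convex body $T\subset\mathbb R^d$, and let $\|\cdot\|$ be the norm of $L^2(T)$. Denote by $\lambda_1\ge\lambda_2\ge\cdots$ the eigenvalues of the covariance operator. Every reconstruction $\widehat X$ based on $N$ values of $X$ satisfies

$$
\mathrm E\|X-\widehat X\|^2\ \ge\ e_N^2:=\sum_{i>N}\lambda_i. \tag{1.1}
$$

This holds even if the law is known and the points are chosen sequentially, because conditioning changes the covariance by an operator of rank at most $N$ (Wasilkowski, 1986; Ritter, 2000). In this paper we ask whether the order of $e_N$ can be reached from a single path when the smoothness of $X$ is unknown.

Blanke and Vial (2008) studied this question for processes on $[0,1]$ whose smoothness is one unknown number $r_0+\beta_0$. Their framework, taken from Plaskota, Ritter and Wasilkowski (2002), combines a Hölder condition with a matching lower bound on conditional variances. Under further conditions on the mean and covariance, they estimate $r_0$ from Lagrange interpolation errors and obtain an almost optimal reconstruction. Blanke and Vial (2014) also estimate $\beta_0$.

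When the smoothness varies in space, the design itself has to be adapted. Designs for known inhomogeneous smoothness are studied by Seleznjev (2000), Abramowicz and Seleznjev (2011) and Hashorva, Lifshits and Seleznjev (2015). The work closest to ours is that of Müller-Gronbach and Ritter (1998). For processes of Brownian regularity on an interval, with an unknown local Hölder constant, they construct two-stage designs that attain even the optimal asymptotic constant.

For deterministic functions, Binev and DeVore (2004) obtain near-best approximations in a fixed tree of cells, given the local errors. Mirebeau and Cohen (2012) obtain optimal anisotropic triangulations for smooth convex functions. Adcock and Gupta (2026) treat unknown anisotropic smoothness from independent samples, by compressed sensing.

We keep the two conditions of Plaskota et al., but we replace $|s-t|^{r_0+\beta_0}$ by an unknown quasi-metric $\varrho(s,t)$. The density of the design, and the size, eccentricity and orientation of every interpolation cell, must then be learned from the path. We prove that all this costs only a constant factor. To our knowledge, no such result was available for an unknown variable exponent, even on an interval.

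Section 2 gives the assumptions and examples. Section 3 describes the cells that one would use if $\varrho$ were known, and derives a lower bound for $e_N$. Section 4 defines the procedure and states the main result, Theorem 4.1. It also shows that nonsequential designs cannot achieve this result. Section 5 contains the proofs.

## 2 The general framework

### 2.1 Assumptions

The set $T$ is compact and convex, with volume $|T|=1$. The field $X$ has continuous paths and need not be centered. We write $\|\cdot\|_q$ for the norm of $L^q(\Omega)$. For a function $\varrho$ on $T\times T$, put

$$
\varrho(K)=\sup_{s,t\in K}\varrho(s,t),\qquad \varrho(t,F)=\inf_{s\in F}\varrho(t,s).
$$

Given an integer $A\ge2$, we write $X\in\mathcal G(A)$ if the following assumptions hold for some $\varrho$.

**Assumption 2.1 (A2.1)** The function $\varrho$ is symmetric and nonnegative, vanishes exactly on the diagonal, and satisfies $\varrho(T)=1$. For all $s,t,u\in T$ and $0<a\le1$,

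(i) $\varrho(s,t)\le A\big(\varrho(s,u)+\varrho(u,t)\big)$;

(ii) $A^{-1}a^{A}\varrho(t,s)\le\varrho\big(t,t+a(s-t)\big)\le Aa^{1/A}\varrho(t,s)$.

**Assumption 2.2 (A2.2)**

(i) For each convex $K\subset T$, there is a polynomial $P$ of degree at most $A$, with coefficients in $L^2(\Omega)$, such that
$$\sup_{t\in K}\|X(t)-P(t)\|_2\le A\varrho(K).$$

(ii) There is a set $Z\subset T$ of at most $A$ points such that, for all $t\in T$ and all nonempty $F\subset T$,
$$\operatorname{Var}\big(X(t)\mid X(s),\ s\in F\big)\ge A^{-2}\varrho(t,F\cup Z)^2.$$

Condition A2.1(ii) says that the smoothness along each segment stays between $1/A$ and $A$. It does not require an exponent to exist at any point. Condition A2.2(ii) is strong local nondeterminism (Berman, 1973; Pitt, 1978; Xiao, 2009), and $Z$ allows the field to be pinned at a few points. Some condition of this kind is needed, since a field $\xi f(t)$ with a single Gaussian variable $\xi$ has $e_1=0$ whatever the unknown function $f$. Both assumptions become weaker as $A$ increases. None of $\varrho$, $A$ and $Z$ is known to the observer.

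From now on, $c$ and $C$ denote positive constants that depend only on $A$ and $d$ and may change from line to line. The constants $C_q$ may also depend on $q$. We write $x\asymp y$ for $cy\le x\le Cy$.

### 2.2 Examples

In each example, $\varrho$ is to be divided by $\varrho(T)$.

**Example 1** *Constant smoothness on an interval.* Let $T=[0,1]$ and $H=r_0+\beta_0>0$, with $r_0$ a nonnegative integer and $0\le\beta_0<1$. Suppose that $X$ has $r_0$ continuous mean-square derivatives and that, with $C_1,C_2>0$,

$$
\|X^{(r_0)}(s)-X^{(r_0)}(t)\|_2\le C_1|s-t|^{\beta_0},\qquad
\operatorname{Var}\big(X(t)\mid X(s),\,s\notin(a,b)\big)\ge C_2\Big(\frac{(b-t)(t-a)}{b-a}\Big)^{2H}, \tag{2.1}
$$

the latter for $0\le a<t<b\le1$. These conditions are part of the assumptions of Blanke and Vial (2008). They imply ours with $\varrho(s,t)=|s-t|^H$ and $Z=\{0,1\}$: use Taylor's formula, and take $(a,b)$ centered at $t$.

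**Example 2** *Unknown axes of anisotropy.* Let $0\in T$, and let $X$ be centered with stationary increments and $X(0)=0$. Suppose that its spectral density is comparable to $(\sum_i|\omega_i|^{H_i})^{-2-Q}$, where $0<H_i<1$ and $Q=\sum_i1/H_i$. Take $\varrho(s,t)=\sum_i|s_i-t_i|^{H_i}$. Then A2.2(i) holds with constant polynomials, by scaling, and A2.2(ii) is proved in Xiao (2009), with $Z=\{0\}$. Any unknown invertible linear change of coordinates is allowed.

**Example 3** *Rough deformations.* Let $0\in T$ and $X=B_H\circ\Phi$, where $B_H$ is a fractional Brownian field and $\Phi$ is a quasisymmetric homeomorphism of $\mathbb R^d$ fixing $0$. Take $\varrho(s,t)=|\Phi(s)-\Phi(t)|^H$. Such maps have distortion bounds of power type (Heinonen, 2001, Chapter 11), which give A2.1(ii). Condition A2.2(i) is immediate and A2.2(ii) follows from Pitt (1978). For $d=1$, this includes singular time changes given by doubling measures.

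**Example 4** *Prescribed smoothness.* The next result provides fields with any finite order of smoothness.

**Proposition 2.1** *If $\varrho$ satisfies A2.1 on the whole of $\mathbb R^d$, with $\varrho(T)=1$, then some centered Gaussian field satisfies A2.2 for $\varrho$, with $Z=\emptyset$ and with $A$ replaced by a constant depending only on $A$ and $d$.*

For instance, let $H(\cdot)$ be Hölder continuous and bounded away from $0$ and $\infty$. Put $\varrho(s,t)=|s-t|^{(H(s)+H(t))/2}$ for $|s-t|\le1$, and $\varrho(s,t)=|s-t|$ otherwise. The smoothness at $t$ is then $H(t)$, which may cross integer values.

In the plane, one may take
$$\varrho\big((x,y),(x',y')\big)=|x-x'|^{2H}+|y-g(x)-y'+g(x')|^H,$$
with $H>0$ and $g''$ bounded. For an increment $(u,v)$, this is comparable to $|u|^{2H}+|v-g'(x)u|^H$, so A2.1 holds. Here the smooth direction turns along an unknown family of curves.

## 3 Results on ellipsoids and on the optimal error

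### 3.1 Preliminary results

Ellipsoids are closed and have positive volume, and $LE$ is the dilate of $E$ by the factor $L$ about its center. The John ellipsoid $J$ of a convex body $K$ is its inscribed ellipsoid of largest volume. It satisfies $J\subset K\subset dJ$. Put

$$
D(E,E')=\min\{L\ge1:\ E\subset LE',\ E'\subset LE\}.
$$

We say that $E$ is *within $L$ of* $E'$ if $D(E,E')\le L$.

Let $E_\circ$ be the John ellipsoid of $T$. Fix a maximal family $\mathcal E$ of ellipsoids contained in $T$ such that $E_\circ\in\mathcal E$ and $D(E,E')\ge2$ for distinct members. Every ellipsoid in $T$ is within $2$ of a member of $\mathcal E$. This family depends only on $T$.

**Lemma 3.1** *Let $E,E',E''$ be ellipsoids and $L,M\ge1$.*

*(a) If $E\subset LE'$, then $ME\subset MLE'$. Hence $D(E,E'')\le D(E,E')D(E',E'')$.*

*(b) If $E\subset LE'$ and $|E|\ge|E'|/L$, then $D(E,E')\le2L^{d+1}$.*

*(c) At most $CL^C$ members of $\mathcal E$ are within $L$ of $E'$.*

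We next define cells that each carry a squared error of order $\varepsilon$. This equidistribution principle goes back to Birman and Solomyak (1967). Multiscale families of ellipsoids are used to describe variable anisotropy by Dahmen, Dekel and Petrushev (2010).

Let $\theta(t,\delta)$ be the closed convex hull of $\{s\in T:\varrho(t,s)\le\delta\}$. For $0<\varepsilon\le1$, define:

- $\delta(t,\varepsilon)$, the largest $\delta\in\{1,\frac12,\frac14,\dots\}$ such that $\delta^2|\theta(t,\delta)|\le\varepsilon$;
- the cell $\theta_\varepsilon(t)=\theta(t,\delta(t,\varepsilon))$, and its John ellipsoid $J(t,\varepsilon)$;
- $n(\varepsilon)$, the largest number of pairwise disjoint cells $\theta_\varepsilon(t)$.

Note that $J(t,1)=E_\circ$ and $n(1)=1$.

**Lemma 3.2** *Assume A2.1. Let $t\in T$, $0<\varepsilon\le1$, $L\ge1$ and $J=J(t,\varepsilon)$.*

*(a) We have $t\in dJ$, $\varrho(J)\asymp\delta(t,\varepsilon)$ and $|J|\varrho(J)^2\asymp\varepsilon$.*

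*(b) If an ellipsoid $E\subset T$ satisfies $t\in LE$, $|E|\varrho(E)^2\le L\varepsilon$ and $|E|\ge|J|/L$, then $D(E,J)\le CL^C$.*

*(c) If $t'\in T\cap LJ$, $\varepsilon'\le1$ and $1/L\le\varepsilon'/\varepsilon\le L$, then $D(J(t',\varepsilon'),J)\le CL^C$.*

*(d) There are disjoint ellipsoids $Q_1,\dots,Q_{n(\varepsilon)}$ in $T$ such that every $J(s,\varepsilon)$ is within $C$ of some $Q_i$, and is within $C$ of $Q_i$ when $s\in Q_i$. Consequently, for all $s\in T$,*
$$
c\sum_i\frac{\mathbf 1_{Q_i}(s)}{|Q_i|}\le\frac1{|J(s,\varepsilon)|}\le C\sum_i\frac{\mathbf 1_{CQ_i}(s)}{|Q_i|}. \tag{3.1}
$$

*(e) There is $\gamma=\gamma(A,d)>0$ such that, for $M\ge1$, both $|J|/|J(t,\varepsilon/M)|$ and $n(\varepsilon/M)/n(\varepsilon)$ lie in $[cM^\gamma,CM]$.*

Part (b) is what makes the shape of a cell learnable. An ellipsoid near $t$ that has an acceptable error and nearly maximal volume must have nearly the right axes.

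### 3.2 A lower bound for the optimal error

Write $n_k=n(2^{-k})$, and let $k_N$ be the largest $k\ge0$ with $n_k\le N$. By Lemma 3.2(e), $n_{k_N}\asymp N$.

**Proposition 3.1** *If $X\in\mathcal G(A)$, then $e_N^2\ge cN2^{-k_N}$ for all $N\ge1$.*

The proof of Theorem 4.1 gives the reverse inequality for large $N$.

## 4 Sequential reconstruction

### 4.1 The procedure

For each level $j\ge0$, set
$$
m_j=(j+2)^2,\qquad r_j=\big\lfloor\sqrt{\ln(j+3)}\big\rfloor,\qquad R_j=2^{\sqrt j}.
$$

For $E\in\mathcal E$, let $x_0$ be its center and fix vectors $a_1,\dots,a_d$ forming its principal semi-axes. Put $x_{i,l}=x_0+la_i/m_j$ for $0\le l\le m_j$. The empirical criterion is

$$
\widehat\varrho_j(E)=\max_{1\le i\le d}\ \max_{r_j<l\le m_j}\ \Big|\sum_{u=0}^{r_j+1}(-1)^u\binom{r_j+1}{u}X(x_{i,l-u})\Big|.
$$

It is the largest error made when a value on a semi-axis is predicted by the Lagrange polynomial through the preceding $r_j+1$ values. It is thus a local counterpart of the criterion of Blanke and Vial (2008).

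Let $I_{E,j}X$ be the polynomial of total degree at most $r_j$ that interpolates $X$ at the points $x_0+\sum_i\alpha_ia_i/r_j$, where the $\alpha_i$ are nonnegative integers with sum at most $r_j$. To *examine $E$ at level $j$* means to observe the values needed for $\widehat\varrho_j(E)$ and $I_{E,j}X$. This takes at most $C(j+2)^2$ observations, all in $T$. A point that occurs in several examinations is counted each time.

**Run number $k\ge1$.** Examine $E_\circ$ at level $k$, and set $E_k(t)=E_\circ$ for all $t\in T$. Then, for $j=k-1,\dots,0$, proceed as follows.

1. Call $E\in\mathcal E$ a *candidate for $t$* if $t\in2dE$ and $D(E,E_{j+1}(t))\le R_j$.
2. Examine at level $j$, once, each ellipsoid that is a candidate for some $t$.
3. Let $E_j(t)$ be a candidate for $t$ of largest volume among those satisfying
$$|E|\,\widehat\varrho_j(E)^2\le2^{j-k}. \tag{4.1}$$
Break ties by a fixed enumeration of $\mathcal E$. If no candidate satisfies (4.1), put $E_j(t)=E_{j+1}(t)$.

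In all cases $E_j(t)$ is a candidate for $t$. By Lemma 3.1, the number $S_k$ of observations in the run is bounded by a function of $k$ and $d$.

For $0\le j\le k$, let $U_j(t)$ be the closed interval with center $I_{E_j(t),j}X(t)$ and radius

$$
R_j\big(2^{j-k}/|E_j(t)|\big)^{1/2}.
$$

The output $\widetilde X_k(t)$ is the midpoint of the last nonempty set in the sequence
$$U_k(t),\quad U_k(t)\cap U_{k-1}(t),\quad\dots,\quad U_k(t)\cap\dots\cap U_0(t).$$
This last step is the intersection rule of Goldenshluger and Nemirovski (1997), a form of Lepski's method.

**The estimator.** Perform runs $1,2,\dots$ in succession. Let $\kappa_N$ be the number of runs completed within the first $N$ observations. With $\widetilde X_0=0$, define

$$
\widehat X_N=\widetilde X_{\kappa_N},\qquad \widehat e_N^{\,2}=N2^{-\kappa_N}.
$$

The procedure depends only on $T$. In particular, $N$ need not be known in advance.

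### 4.2 Optimality of the procedure

**Theorem 4.1** *There is $N_0=N_0(A,d)$ such that, for every $X\in\mathcal G(A)$, every $N\ge N_0$ and every $q\ge2$,*

*(i)* $\displaystyle e_N\le\big(\mathrm E\|X-\widehat X_N\|^q\big)^{1/q}\le C_q\,e_N$;

*(ii)* $\displaystyle \mathrm E\big[(\widehat e_N/e_N)^q+(e_N/\widehat e_N)^q\big]\le C_q$.

*Moreover,*

*(iii) for every $\eta>0$, the ratios $\|X-\widehat X_N\|/e_N$, $\widehat e_N/e_N$ and $e_N/\widehat e_N$ are almost surely $O((\ln N)^\eta)$.*

**Remarks**

- The benchmark $e_N$ belongs to the individual field. It is not a worst case over the class, and it need not behave like a power of $N$.
- The constants are not sharp, and we count observations rather than arithmetic operations.
- The procedure does not try to get every cell right, since a union bound over the cells would cost a logarithm. A mistake at level $j$ has probability $O(e^{-j^2})$ and can waste at most $\exp(C(j+1)^{3/2})$ observations. High levels can afford this reliability because they contain geometrically fewer cells.
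- Related ideas are the successive refinement of ellipsoidal windows in Hristache, Juditsky and Spokoiny (2001), and the removal of logarithms by a multilevel allocation of samples in Krieg (2019).

In the setting of Example 1, we obtain the following.

**Corollary 4.1** *Under (2.1),*
$$\sup_{t\in[0,1]}\mathrm E\big(X(t)-\widehat X_N(t)\big)^2=O\big(N^{-2(r_0+\beta_0)}\big),$$
*and $-\ln\widehat e_N/\ln N\to r_0+\beta_0$ almost surely.*

Blanke and Vial (2008) also assume extra smoothness of the mean and of the covariance off the diagonal. Under those assumptions they prove an exponential inequality for $\mathrm P(\widehat r\ne r_0)$, which we do not claim here.

Theorem 4.1 rests on two propositions. Put $B_j=(j+2)^{2A+2}$.

**Proposition 4.1** *Let $X\in\mathcal G(A)$, $E\in\mathcal E$ and $j\ge0$.*

*(a)* $\mathrm P\big(\widehat\varrho_j(E)/\varrho(E)\notin[1/B_j,B_j]\big)\le Ce^{-j^2}$.

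*(b) If $r_j\ge A$ and $t\in T\cap2dE$, then $\|X(t)-I_{E,j}X(t)\|_2\le C(j+2)\varrho(E)$.*

**Proposition 4.2** *Let $X\in\mathcal G(A)$ and $q\ge1$.*

*(a) For all $k\ge1$, $\|S_k/n_k\|_q+\|n_k/S_k\|_q\le C_q$.*

*(b) There is $j_0=j_0(A,d)$ such that, for $k\ge j_0$ and $t\in T$,*
$$\|X(t)-\widetilde X_k(t)\|_q^2\le C_q\,2^{-k}/|J(t,2^{-k})|.$$

For a known Gaussian law, choosing $N$ points sequentially brings no gain. Our last result shows how different the situation is when the law is unknown.

**Theorem 4.2** *Let $T=[0,1]$ and $0<\alpha<H$. There are $A$, $c'>0$ and $C'$, depending only on $\alpha$ and $H$, and processes $X_z\in\mathcal G(A)$, $z\in[0,1]$, with the following properties.*

*(i) For every $z$ and every $N\ge N_0$, the procedure of Section 4.1 satisfies $\mathrm E\|X_z-\widehat X_N\|^2\le C'N^{-2H}$.*

*(ii) For every design of $N$ points chosen independently of $z$ and of the path, possibly at random, there is $z$ such that every reconstruction $\widehat X$ from this design satisfies $\mathrm E\|X_z-\widehat X\|^2\ge c'N^{-1-2\alpha}$. This holds even if $\widehat X$ uses the value of $z$.*

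## 5 Proofs

### 5.1 Proof of Lemma 3.1

By affine invariance, let $E'$ be the unit ball $B$. Write $E=x+GB$ with $G$ symmetric and positive definite. If $E\subset LB$, then $|x|\le L$ and the eigenvalues of $G$ are at most $L$. Hence $ME=E+(M-1)GB\subset MLB$, which gives (a).

In (b), the product of the eigenvalues is at least $1/L$, so each is at least $L^{-d}$. Therefore $B\subset x+2LB\subset2L^{d+1}E$.

For (c), an ellipsoid within $L$ of $B$ has $|x|\le L$ and eigenvalues in $[1/L,L]$. Two such ellipsoids with $|x-x'|+\|G-G'\|_{\rm op}<1/L$ satisfy $D<2$. So at most $(CL^2)^{d+d^2}$ of them belong to a family with mutual distances $D\ge2$. ∎

### 5.2 Proof of Lemma 3.2

We first record four consequences of A2.1. For $x\in K\subset T$ and $L\ge1$, the lower bound in A2.1(ii) and A2.1(i) give

$$
\varrho\big(T\cap(x+L(K-x))\big)\le CL^A\varrho(K). \tag{5.1}
$$

In particular, if two ellipsoids in $T$ are within $L$ of each other, their volumes and their $\varrho$-diameters agree up to factors $CL^C$.

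By the upper bound in A2.1(ii), adding to $K$ all segments between its points multiplies $\varrho(K)$ by at most $C$. After $d$ such steps we have the convex hull, by Carathéodory's theorem. The closure of a convex set lies in its double about a relative interior point. Thus

$$
\varrho(\overline{\operatorname{conv}}\,K)\le C\varrho(K). \tag{5.2}
$$

The same upper bound gives, for $M\ge1$,

$$
\theta(t,M\delta)\subset t+(AM)^A\big(\theta(t,\delta)-t\big). \tag{5.3}
$$

As $\theta(t,1)=T$, all the sets $\theta(t,\delta)$ have positive volume. Finally,

$$
\varrho(\theta(t,\delta))\asymp\delta,\qquad0<\delta\le1. \tag{5.4}
$$

The upper bound follows from (5.2). For the lower bound, choose $s$ with $\varrho(t,s)\ge1/(4A)$. The numbers $\varrho(t,t+2^{-l}(s-t))$, $l\ge0$, tend to zero, and each is at least $A^{-1}2^{-A}$ times the preceding one. The first one not exceeding $\delta$ is therefore at least $c\delta$.

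Now write $\delta=\delta(t,\varepsilon)$.

(a) The maximality of $\delta$ and (5.3) give $\delta^2|\theta_\varepsilon(t)|\asymp\varepsilon$; note that $\delta=1$ only if $\varepsilon=1$. The claims follow from $J\subset\theta_\varepsilon(t)\subset dJ$, (5.1) and (5.4).

(b) By (5.3), $\theta(t,M\delta)\subset CM^AJ$. Lemma 3.1(b) then shows that, for an ellipsoid $E\subset T$ and $M\ge1$,

$$
\sup_{s\in E}\varrho(t,s)\le M\delta\ \text{ and }\ |E|\ge|J|/M
\quad\Longrightarrow\quad D(E,J)\le CM^C. \tag{5.5}
$$

Under the hypotheses of (b), $\varrho(E)^2\le L^2\varepsilon/|J|\le CL^2\delta^2$. Hence $\varrho(T\cap LE)\le CL^{A+1}\delta$ by (5.1), and (5.5) applies.

(c) Put $J'=J(t',\varepsilon')$. If $|J|\ge|J'|$, apply (b) at $(t',\varepsilon')$ with $E=J$. Otherwise,
$$\delta(t',\varepsilon')^2\le\varepsilon'/|J'|\le CL\delta^2,\qquad \varrho(t,t')\le\varrho(T\cap dLJ)\le CL^A\delta.$$
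Thus $\varrho(t,s)\le CL^A\delta$ for $s\in J'$, and (5.5) applies with $E=J'$.

(d) Every cell has volume at least $c\varepsilon$, so $n(\varepsilon)$ is finite. Take $n(\varepsilon)$ disjoint cells and let $Q_i$ be their John ellipsoids. Any cell $\theta_\varepsilon(s)$ meets one of them, say the $i$-th, at some point $u$. By (c), both $J(s,\varepsilon)$ and $Q_i$ are within $C$ of $J(u,\varepsilon)$. Hence $D(J(s,\varepsilon),Q_i)\le C$ and $s\in CQ_i$. The assertion for $s\in Q_i$ is also a case of (c), and (3.1) follows.

(e) Let $V=|J|/|J(t,\varepsilon/M)|$ and $u=\delta/\delta(t,\varepsilon/M)$. Both are at least $1$, and $u^2V\asymp M$ by (a). So $V\le CM$.

Since $J(t,\varepsilon/M)\subset dJ$, Lemma 3.1(b) shows that these two John ellipsoids are within $CV^{d+1}$ of each other. By (5.1) and (a), $u\le CV^{A(d+1)}$. Hence $V\ge cM^\gamma$ with $\gamma=1/(1+2A(d+1))$.

Both sums in (3.1) have integrals of order $n(\varepsilon)$. Using (3.1) at $\varepsilon$ and at $\varepsilon/M$, and integrating, transfers the bounds on $V$ to $n(\varepsilon/M)/n(\varepsilon)$. ∎

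### 5.3 Proof of Proposition 3.1

By Lemma 3.2(e), there is $\varepsilon\asymp2^{-k_N}$ with $n(\varepsilon)\ge4N+A$. Choose $4N$ disjoint cells $\theta_\varepsilon(t_i)$ that avoid $Z$, and put $\delta_i=\delta(t_i,\varepsilon)$.

As in Plaskota et al. (2002), conditional variances produce functions with small support. Let $Y_i$ be the residual of $X(t_i)$ given $\{X(s),\ s\notin\theta_\varepsilon(t_i)\}$, normalized to have variance one. Put $h_i(s)=\mathrm E[X(s)Y_i]$. Then $h_i$ vanishes outside $\theta_\varepsilon(t_i)$, and $h_i(t_i)\ge\delta_i/A$ by A2.2(ii).

Let $K=\theta(t_i,\eta\delta_i)$ with $0<\eta<1$. By A2.2(i), there is a real polynomial $p$ of degree at most $A$ with $|h_i-p|\le C\eta\delta_i$ on $K$. John's theorem and the equivalence of norms on polynomials give $\sup_K p^2\le C|K|^{-1}\int_Kp^2$. Consequently,

$$
\Big(\frac1{|K|}\int_Kh_i^2\Big)^{1/2}\ge c\,(1/A-C\eta)\delta_i-C\eta\delta_i.
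$$

Fix $\eta=\eta(A,d)$ small enough. With (5.3) and Lemma 3.2(a), we obtain $\|h_i\|^2\ge c\varepsilon$.

Write the Karhunen–Loève expansion $X=\mathrm EX+\sum_l\sqrt{\lambda_l}\,\xi_l\phi_l$, over the positive eigenvalues. Then $h_i=\sum_l\sqrt{\lambda_l}\,\mathrm E[\xi_lY_i]\phi_l$, so Bessel's inequality gives $\sum_l\langle h_i,\phi_l\rangle^2/\lambda_l\le1$.

The functions $h_i/\|h_i\|$ are orthonormal. Hence the numbers $w_l=\sum_i\langle h_i,\phi_l\rangle^2/\|h_i\|^2$ lie in $[0,1]$ and have sum $4N$. It follows that

$$
\frac{2N}{\lambda_{2N}}\le\sum_{l>2N}\frac{w_l}{\lambda_l}\le\sum_{i=1}^{4N}\frac1{\|h_i\|^2}\le\frac{CN}{\varepsilon}.
$$

Therefore $e_N^2\ge N\lambda_{2N}\ge cN\varepsilon$. ∎

### 5.4 Proof of Proposition 4.1

A Gaussian variable $Y$, centered or not, with $\|Y\|_2\le\sigma$ satisfies

$$
\|Y\|_q\le C_q\sigma,\qquad \mathrm P(|Y|>u\sigma)\le2e^{-(u-1)^2/2}\quad(u\ge1). \tag{5.6}
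$$

(a) It suffices to consider large $j$, so let $r_j\ge A$. By A2.2(i), each difference in $\widehat\varrho_j(E)$ has $L^2(\Omega)$ norm at most $2^{r_j+1}A\varrho(E)\le C(j+2)\varrho(E)$. There are at most $dm_j$ differences. So (5.6) gives $\mathrm P(\widehat\varrho_j(E)>B_j\varrho(E))\le Ce^{-j^2}$.

For the lower deviation, note that $E$ lies in a bounded dilate, about its centroid, of the simplex with vertices $x_0,x_0+a_1,\dots,x_0+a_d$. By (5.1) and (5.2), some $i$ satisfies $\varrho(x_0,x_0+a_i)\ge c\varrho(E)$. Fix this $i$.

The segment between two distinct points $x_{i,l}$, dilated by $2m_j$ about its midpoint, covers $[x_0,x_0+a_i]$. By (5.1) and (5.2) again, these points have mutual $\varrho$-distances at least

$$
\sigma=c\,m_j^{-A}\varrho(E).
$$

Each point of $Z$ is at $\varrho$-distance less than $\sigma/(2A)$ from at most one of them. Hence, for at least $m_j-r_j-A$ indices $l>r_j$, the conditional standard deviation of $X(x_{i,l})$ given $X(x_{i,0}),\dots,X(x_{i,l-1})$ is at least $\sigma/(2A^2)$. The difference with index $l$ equals $X(x_{i,l})$ plus a function of these earlier values. Successive conditioning gives, for large $j$,

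$$
\mathrm P\big(\widehat\varrho_j(E)<\varrho(E)/B_j\big)\le\Big(\frac{Cm_j^A}{B_j}\Big)^{m_j-r_j-A}=\Big(\frac{C}{(j+2)^2}\Big)^{m_j-r_j-A}\le e^{-j^2}.
$$

(b) Each Lagrange basis polynomial is a product of $r_j$ affine functions, each bounded by $Cr_j$ on $2dE$. The sum of the absolute values of the basis polynomials is thus at most $(r_j+1)^d(Cr_j)^{r_j}\le C(j+2)$ on $2dE$. The operator $I_{E,j}$ reproduces the polynomial given by A2.2(i) for $K=T\cap2dE$, and $\varrho(K)\le C\varrho(E)$ by (5.1). The bound follows. ∎

### 5.5 Proof of Proposition 4.2

Fix $k$ and write $J_j(t)=J(t,2^{j-k})$ for $0\le j\le k$. Call $E\in\mathcal E$ *misleading at level $j$* if the event in Proposition 4.1(a) occurs. This event is defined whether or not $E$ is examined. We apply Proposition 4.1 only to deterministic families of ellipsoids, so the sequential choice of points causes no difficulty.

**Step 1: passing from one level to the next.** We claim that there are $b\ge1$ and $j_0\ge1$, depending only on $A$ and $d$, with the following property. Put $L_j=(j+2)^b$ and let $j_0\le j<k$. If no candidate for $t$ at level $j$ is misleading, then

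$$
D(E_{j+1}(t),J_{j+1}(t))\le L_{j+1}\quad\Longrightarrow\quad D(E_j(t),J_j(t))\le L_j. \tag{5.7}
$$

Let $\varepsilon'=2^{j-k}/(C_*B_j^2)$ with $C_*\ge1$, and choose $E'\in\mathcal E$ within $2$ of $J(t,\varepsilon')$. By Lemma 3.2(a), $t\in2dE'$, and $|E'|\varrho(E')^2\le2^{j-k}/B_j^2$ if $C_*=C_*(A,d)$ is large enough. By Lemma 3.2(c), $E'$ is within $CB_j^C$ of both $J_j(t)$ and $J_{j+1}(t)$. So $E'$ is a candidate for $t$ provided that

$$
CB_j^CL_{j+1}\le R_j. \tag{5.8}
$$

In that case $E'$ is not misleading, so it satisfies (4.1). The selected ellipsoid $E=E_j(t)$ therefore satisfies (4.1) as well, and

$$
t\in2dE,\qquad|E|\varrho(E)^2\le B_j^22^{j-k},\qquad|E|\ge|E'|\ge cB_j^{-C}|J_j(t)|.
$$

Lemma 3.2(b) gives $D(E,J_j(t))\le CB_j^C$, with constants that do not depend on $b$. Choose $b$ so that this is at most $L_j$ for all $j$. Since $R_j$ grows faster than any power of $j$, we can then choose $j_0$ so that (5.8) and $r_j\ge A$ hold for all $j\ge j_0$. This proves the claim.

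**Step 2: the highest level at which a mistake is possible.** From now on, regard every ellipsoid as misleading at the levels $j<j_0$. The probability bound $Ce^{-j^2}$ remains valid with a larger $C$. For $0\le j<k$, define the deterministic families

$$
\mathcal N_j(t)=\{E\in\mathcal E:\ D(E,J_{j+1}(t))\le R_jL_{j+1}\},\qquad\mathcal N_j=\bigcup_{t\in T}\mathcal N_j(t).
$$

They are nonempty. Lemma 3.1(c) and Lemma 3.2(d),(e) give

$$
\#\mathcal N_j(t)\le CR_j^C,\qquad\#\mathcal N_j\le CR_j^C\,n(2^{j+1-k})\le CR_j^C2^{-\gamma j}n_k. \tag{5.9}
$$

Let $\tau(t)$ be the largest $j<k$ such that $\mathcal N_j(t)$ contains an ellipsoid misleading at level $j$. Then $\tau(t)\ge\min(j_0,k)-1$ and

$$
\mathrm P(\tau(t)=j)\le CR_j^Ce^{-j^2}\le Ce^{-j^2/2}. \tag{5.10}
$$

If the left side of (5.7) holds, all candidates for $t$ at level $j$ belong to $\mathcal N_j(t)$. Starting from $E_k(t)=J_k(t)$, downward induction gives

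$$
D(E_j(t),J_j(t))\le L_j\qquad\text{for }\tau(t)<j\le k. \tag{5.11}
$$

Suppose that $\tau(t)=j$. A candidate for $t$ at a level $i\le j$ is within $R_i\cdots R_jL_{j+1}$ of $J_{j+1}(t)$. Put $W_j=\exp(C(j+1)^{3/2})$ with $C$ large enough. Every such candidate is then within $W_j$ of a misleading member of $\mathcal N_j$. By Lemma 3.2(c), it is also within $W_j$ of $J_0(t)$. In particular,

$$
|E_0(t)|\le W_{\tau(t)}^d\,|J_0(t)|. \tag{5.12}
$$

**Step 3: upper bound for $S_k$.** By Step 2, an ellipsoid examined at a level $i<k$ either belongs to $\mathcal N_i$ or is within $W_j$ of a misleading member of $\mathcal N_j$, for some $j\ge i$. Lemma 3.1(c) yields

$$
S_k\le C(k+2)^2+C\sum_{j<k}(j+2)^2\,\#\mathcal N_j+C\sum_{j<k}W_j^C\sum_{E\in\mathcal N_j}\mathbf 1\{E\text{ is misleading at level }j\}.
$$

By (5.9) and $n_k\ge c2^{\gamma k}$, the first two terms are at most $Cn_k$. By Minkowski's inequality, the $L^q(\Omega)$ norm of the third is at most

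$$
Cn_k\sum_{j\ge0}W_j^Ce^{-j^2/q}\le C_qn_k.
$$

**Step 4: lower bound for $S_k$.** Every ellipsoid $E_0(t)$ is examined, and $\{t:E_0(t)=E\}\subset2dE$. Hence

$$
S_k\ge(2d)^{-d}\int_T|E_0(t)|^{-1}\,dt.
$$

Take the ellipsoids $Q_i$ of Lemma 3.2(d) for $\varepsilon=2^{-k}$. Let $\nu$ be the probability measure with density $n_k^{-1}\sum_i\mathbf 1_{Q_i}/|Q_i|$, and put $g(t)=|E_0(t)|/|Q_i|$ for $t\in Q_i$. By Jensen's inequality,

$$
\frac{n_k}{S_k}\le C\Big(\int g^{-1}d\nu\Big)^{-1}\le C\int g\,d\nu.
$$

By (5.10) and (5.12), $\|g(t)\|_q\le C_q$ for each $t$. This completes the proof of (a).

**Step 5: the error.** Let $k\ge j_0$, fix $t$, and put $\Delta=(2^{-k}/|J_0(t)|)^{1/2}$. Call a level $j\in[j_0,k]$ *inaccurate* if some $E\in\mathcal E$ with $t\in2dE$ and $D(E,J_j(t))\le L_j$ satisfies

$$
|X(t)-I_{E,j}X(t)|>R_j\big(2^{j-k}/|E|\big)^{1/2}.
$$

There are at most $CL_j^C$ ellipsoids to consider, and each has $|E|\varrho(E)^2\le CL_j^C2^{j-k}$. By Proposition 4.1(b), the right side is at least $cR_j(j+2)^{-C}$ times the $L^2(\Omega)$ norm of the left side. By (5.6), level $j$ is inaccurate with probability at most $Ce^{-j^2}$.

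Let $\tau'$ be the maximum of $\tau(t)$ and of the inaccurate levels. Then $\mathrm P(\tau'=j)\le Ce^{-j^2/2}$.

If $\tau'=j<k$, then (5.11) shows that $X(t)\in U_i(t)$ for every $i>j$. Hence both $X(t)$ and $\widetilde X_k(t)$ lie in $U_{j+1}(t)$. Since $|E_{j+1}(t)|\ge L_{j+1}^{-d}|J_0(t)|$,

$$
|X(t)-\widetilde X_k(t)|\le2R_{j+1}L_{j+1}^{d/2}2^{(j+1)/2}\Delta\le C2^j\Delta.
$$

For $\tau'=k$, we use the fact that $\widetilde X_k(t)$ always lies in $U_k(t)$. With Proposition 4.1(b) and (5.6), this gives $\|X(t)-\widetilde X_k(t)\|_{2q}\le C_qR_k\le C_q2^k\Delta$.

The Minkowski and Cauchy–Schwarz inequalities now yield

$$
\|X(t)-\widetilde X_k(t)\|_q\le C_q\Delta\sum_{j\le k}2^j\,\mathrm P(\tau'=j)^{1/(2q)}\le C_q\Delta.\qquad∎
$$

### 5.6 Proof of Theorem 4.1 and Corollary 4.1

The cost of the first $j_0$ runs has a deterministic bound $N_0$. So $\kappa_N\ge j_0$ for $N\ge N_0$.

On $\{\kappa_N=k\}$, we have $S_k\le N<S_1+\dots+S_{k+1}$. By Proposition 4.2(a) and Lemma 3.2(e), $\|S_1+\dots+S_{k+1}\|_q\le C_qn_k$. Markov's inequality gives

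$$
\mathrm P(\kappa_N=k)\le C_q\min\Big(\frac{n_k}N,\frac N{n_k}\Big)^q\le C_q2^{-\gamma q|k-k_N|}\qquad\text{for every }q\ge1. \tag{5.13}
$$

By Lemma 3.2(e),
$$\frac{2^{-k}}{|J(t,2^{-k})|}\le C2^{|k-k_N|}\frac{2^{-k_N}}{|J(t,2^{-k_N})|}.$$
We use Proposition 4.2(b), and (5.13) with a sufficiently large exponent, to obtain

$$
\|X(t)-\widehat X_N(t)\|_q\le\sum_{k\ge j_0}\|X(t)-\widetilde X_k(t)\|_{2q}\,\mathrm P(\kappa_N=k)^{1/(2q)}\le C_q\Big(\frac{2^{-k_N}}{|J(t,2^{-k_N})|}\Big)^{1/2}. \tag{5.14}
$$

For $q\ge2$, Minkowski's integral inequality and (3.1) give

$$
\big(\mathrm E\|X-\widehat X_N\|^q\big)^{2/q}\le\int_T\|X(t)-\widehat X_N(t)\|_q^2\,dt\le C_qN2^{-k_N}.
$$

With Proposition 3.1 and (1.1), this proves (i). It also shows that

$$
e_N^2\asymp N2^{-k_N},\qquad N\ge N_0. \tag{5.15}
$$

Thus $\widehat e_N^{\,2}/e_N^2\asymp2^{k_N-\kappa_N}$, and (ii) follows from (5.13).

For (iii), fix $\eta>0$. By Proposition 4.2, (3.1) and the Borel–Cantelli lemma, almost surely for all large $k$,

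$$
k^{-\eta}n_k\le S_k\le k^\eta n_k,\qquad\|X-\widetilde X_k\|^2\le k^\eta2^{-k}n_k.
$$

Since $\kappa=\kappa_N\to\infty$, we eventually have $\kappa^{-\eta}n_\kappa\le N\le C\kappa^\eta n_\kappa$. By Lemma 3.2(e), this implies $\kappa=O(\ln N)$ and $2^{\gamma|\kappa-k_N|}\le C\kappa^\eta$. In view of (5.15), the three ratios are $O((\ln N)^{C\eta})$. As $\eta$ is arbitrary, (iii) follows.

In Example 1, $\theta(t,\delta)$ has length of order $\delta^{1/H}$. So $|J(t,\varepsilon)|$ and $1/n(\varepsilon)$ are of order $\varepsilon^{1/(2H+1)}$, and $2^{-k_N}$ is of order $N^{-2H-1}$. Corollary 4.1 follows from (5.14), (5.15) and (iii). ∎

### 5.7 Proof of Proposition 2.1

Here the sets $\theta(x,\delta)$, $x\in T$, are formed in $\mathbb R^d$. Relations (5.1)–(5.3) hold with $\mathbb R^d$ in place of $T$. The sets have positive volume by (5.3). They are bounded, because $\varrho$ is unbounded on every half-line.

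For $l\ge0$, let $\Gamma_l$ be a maximal subset of $T$ with mutual $\varrho$-distances greater than $2^{-l}$. The sets $\theta(x,c2^{-l})$, $x\in\Gamma_l$, are disjoint. Comparing volumes by (5.3), at most $CM^C$ points of $\Gamma_l$ lie at $\varrho$-distance at most $M2^{-l}$ from a given point of $T$, for $M\ge1$. In particular, $\#\Gamma_l\le C2^{Cl}$.

Fix a smooth function $\phi$ equal to $1$ on $\{|u|\le d\}$ and to $0$ on $\{|u|\ge2d\}$. Let $J_{l,x}$ be the John ellipsoid of $\theta(x,2^{-l})$. Let $\phi_{l,x}$ be the composition of $\phi$ with an affine map taking $J_{l,x}$ onto the unit ball. Its support contains $x$ and has $\varrho$-diameter at most $C_02^{-l}$, for some $C_0=C_0(A,d)\ge1$. With independent standard Gaussian variables $\xi_{l,x}$, set

$$
X=\sum_{l\ge0}2^{-l}\sum_{x\in\Gamma_l}\xi_{l,x}\phi_{l,x}.
$$

At each level the supports have bounded overlap on $T$, and $\max_x|\xi_{l,x}|=O(\sqrt{l+1})$ almost surely. So the series converges uniformly on $T$.

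To check A2.2(ii), let $\varrho(t,F)>0$ and take the smallest $l$ with $C_02^{-l}<\varrho(t,F)$. Some $x\in\Gamma_l$ satisfies $\varrho(x,t)\le2^{-l}$. Then $\phi_{l,x}(t)=1$ and $\phi_{l,x}=0$ on $F$. The conditional variance is therefore at least $4^{-l}\ge c\varrho(t,F)^2$.

To check A2.2(i), let $K\subset T$ be convex with $\varrho(K)=\delta>0$. The levels with $2^{-l}<\delta$ contribute at most $C\delta$ in $L^2(\Omega)$ at every point.

At each other level, $K$ meets at most $C$ supports. Suppose that it meets the support of $\phi_{l,x}$, and dilate $K$ by $(2^l\delta)^{-1/A}$ about a common point. By (5.1), the dilate has $\varrho$-diameter at most $C2^{-l}$. By (5.3), it lies in $CJ_{l,x}$. Thus $K$ has diameter at most $C(2^l\delta)^{1/A}$ in the norm defined by $J_{l,x}$. A Taylor polynomial of degree $2A-1$ therefore approximates $\phi_{l,x}$ on $K$ with error at most $C(2^l\delta)^2$.

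The total error from these levels is at most $C\sum_{2^l\delta\le1}2^{-l}(2^l\delta)^2\le C\delta$. ∎

### 5.8 Proof of Theorem 4.2

In this proof, constants depend on $\alpha$ and $H$. Put $\beta=\alpha/H$ and $\Psi_z(x)=\operatorname{sgn}(x-z)|x-z|^\beta$. Define, on $\mathbb R$,

$$
\varrho_z(x,y)=\Big(\frac{|\Psi_z(x)-\Psi_z(y)|}{\Psi_z(1)-\Psi_z(0)}\Big)^H.
$$

The denominator lies in $[1,2]$, and $|\Psi_z(x+h)-\Psi_z(x)|\asymp|h|(|x-z|+|h|)^{\beta-1}$. So A2.1 holds on $\mathbb R$, uniformly in $z\in[0,1]$. Let $X_z$ be the process given by Proposition 2.1.

(i) Let $I_1,\dots,I_{n(\varepsilon)}$ be disjoint cells. By Lemma 3.2(a), $|I_i|\,|\Psi_z(I_i)|^{2H}\ge c\varepsilon$. Hölder's inequality gives

$$
n(\varepsilon)(c\varepsilon)^{1/(2H+1)}\le\sum_i|I_i|^{1/(2H+1)}|\Psi_z(I_i)|^{2H/(2H+1)}\le2.
$$

Hence $2^{-k_N}\le CN^{-2H-1}$. Part (i) follows from (5.15) and Theorem 4.1.

(ii) Let $F$ be the design and $h=1/(4N)$. The points at distance less than $h$ from $F$ form a set of length at most $1/2$. By Fubini's theorem, some $z\in[0,1]$ is at distance at least $h$ from $F$ with probability at least $1/2$.

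On that event, every $t\in[0,1]$ with $|t-z|\le h/2$ satisfies $\varrho_z(t,F)\ge ch^\alpha$. These points form a set of length at least $h/2$. By A2.2(ii), the conditional variance of $X_z(t)$ at each of them is at least $ch^{2\alpha}$. Integrating, every reconstruction has mean-square error at least $ch^{1+2\alpha}$. ∎

## References

Abramowicz, K., Seleznjev, O. (2011). Spline approximation of a random process with singularity. *J. Statist. Plann. Inference* 141.

Adcock, B., Gupta, A. (2026). Universal, sample-optimal algorithms for recovery of anisotropic functions from i.i.d. samples. arXiv:2604.07660.

Berman, S. M. (1973). Local nondeterminism and local times of Gaussian processes. *Indiana Univ. Math. J.* 23.

Binev, P., DeVore, R. (2004). Fast computation in adaptive tree approximation. *Numer. Math.* 97.

Birman, M. Sh., Solomyak, M. Z. (1967). Piecewise-polynomial approximations of functions of the classes $W_p^\alpha$. *Mat. Sb.* 73.

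Blanke, D., Vial, C. (2008). Assessing the number of mean square derivatives of a Gaussian process. *Stochastic Process. Appl.* 118.

Blanke, D., Vial, C. (2014). Global smoothness estimation of a Gaussian process from general sequence designs. *Electron. J. Stat.* 8.

Dahmen, W., Dekel, S., Petrushev, P. (2010). Two-level-split decomposition of anisotropic Besov spaces. *Constr. Approx.* 31.

Goldenshluger, A., Nemirovski, A. (1997). On spatially adaptive estimation of nonparametric regression. *Math. Methods Statist.* 6.

Hashorva, E., Lifshits, M., Seleznjev, O. (2015). Approximation of a random process with variable smoothness. In *Mathematical Statistics and Limit Theorems*. Springer.

Heinonen, J. (2001). *Lectures on Analysis on Metric Spaces*. Springer.

Hristache, M., Juditsky, A., Spokoiny, V. (2001). Direct estimation of the index coefficient in a single-index model. *Ann. Statist.* 29.

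Krieg, D. (2019). Optimal Monte Carlo methods for $L^2$-approximation. *Constr. Approx.* 49.

Mirebeau, J.-M., Cohen, A. (2012). Greedy bisection generates optimally adapted triangulations. *Math. Comp.* 81.

Müller-Gronbach, T., Ritter, K. (1998). Spatial adaption for predicting random functions. *Ann. Statist.* 26.

Pitt, L. D. (1978). Local times for Gaussian vector fields. *Indiana Univ. Math. J.* 27.

Plaskota, L., Ritter, K., Wasilkowski, G. W. (2002). Average case complexity of weighted approximation and integration over $\mathbb R_+$. *J. Complexity* 18.

Ritter, K. (2000). *Average-Case Analysis of Numerical Problems*. Lecture Notes in Math. 1733. Springer.

Seleznjev, O. (2000). Spline approximation of random processes and design problems. *J. Statist. Plann. Inference* 84.

Wasilkowski, G. W. (1986). Information of varying cardinality. *J. Complexity* 2.

Xiao, Y. (2009). Sample path properties of anisotropic Gaussian random fields. In *A Minicourse on Stochastic Partial Differential Equations*, Lecture Notes in Math. 1962. Springer.
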